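# Stochastic bandits with groups of arms that are similar but not equal

Claude

*Autonomous unpublished manuscript*

## Abstract

Pesquerel, Saber and Maillard showed that when the arms of a bandit form unknown groups of at least $q$ arms with equal means, their strategy `IMED-EC` divides the Lai–Robbins regret by $q$. We ask what this gain costs when the means are only close, or when $q$ is overestimated. For $K$ Gaussian arms, we determine the unavoidable regret exponent at every configuration. It is zero when the means are distinct.

`IMED-EC` pays far more. For $K\ge 2q$ and any distinct means, however close to a grouped configuration, its expected regret is $T/(\log T)^{(K-q+1)/q+o(1)}$. Yet on almost every run its regret is logarithmic and still divided by $q$. Even when the structure holds exactly, its worst-case regret has order $T^{1-1/(2q)}$.

We then give an anytime index strategy, `MOSS-EC`, that keeps the factor $q$, attains the optimal exponent at every configuration, and has the minimax regret $O(\sqrt{KT/q})$ on the structure.

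## 1 Introduction

In a stochastic multi-armed bandit, a learner repeatedly samples one of $K$ distributions, called arms, and tries to earn as much as if it knew their means (see Lattimore and Szepesvári [2020]). Prior knowledge about the means allows it to explore less. This paper studies what it risks when that knowledge is slightly wrong.

Throughout, arm $a$ has distribution $\mathcal N(\mu_a,1)$, and $\mu\in\mathbb R^K$ is called a configuration. For the analysis we label the arms so that $\mu_1\ge\dots\ge\mu_K$, and we write $\Delta_a=\mu_1-\mu_a$.

**Definition 1** (Regret). *Let $N_a(T)$ be the number of pulls of arm $a$ in $T$ rounds. The regret is $\mathcal R(\mu,T)=\sum_a\Delta_a\,\mathbb E N_a(T)$. The Lai–Robbins constant is $\mathfrak C(\mu)=\sum_{a:\Delta_a>0}2/\Delta_a$.*

**Groups of similar arms** A *class* is a maximal set of arms with the same mean. Fix $2\le q<K$, and let $\mathcal B_q$ be the set of configurations whose classes all have at least $q$ arms. Pesquerel et al. [2021] introduced this structure and the strategy `IMED-EC`. The proof of their regret bound uses only the size of the optimal class, and establishes the following property.

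**Definition 2** ($q$-efficiency). *A strategy is $q$-efficient if, for every configuration with at least $q$ optimal arms and every suboptimal arm $a$,*
$$\limsup_{T\to\infty}\frac{\mathbb E N_a(T)}{\log T}\le\frac{2}{q\Delta_a^2}.$$

They also report two experimental findings. Overestimating $q$ does not appear to hurt `IMED-EC`, although the tails of its regret sometimes widen. It also dispatches its pulls very unevenly among the optimal arms.

**Regret lower bounds overview** A strategy with subpolynomial regret everywhere cannot improve on $\mathfrak C(\mu)\log T$ [Lai and Robbins, 1985], so a $q$-efficient strategy must lose somewhere. Reduced exploration is known to cause polynomial regret [Audibert et al., 2009, Salomon et al., 2013]. Closest in spirit to our work, Fan and Glynn [2021, 2022] show that optimized strategies have heavy regret tails and are fragile under a misspecified reward distribution, while their typical behaviour is regular. These works do not treat equalities between means as the assumption at risk.

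**Existing strategies** `IMED-EC` builds on IMED [Honda and Takemura, 2015]. Other strategies for many optimal arms rely on subsampling [Zhu and Nowak, 2020, de Heide et al., 2021]. Ji et al. [2026a,b] recently showed that the minimax regret with $q\le K/2$ optimal arms is $\Theta(\sqrt{KT/q})$, a result that leaves aside the logarithmic constant. Without structure, minimax and asymptotic optimality are compatible [Ménard and Garivier, 2017]. Kalvit and Zeevi [2021] describe how UCB and Thompson sampling split their pulls between equal arms.

**Goal** Similar arms rarely have exactly equal means. We want to know how much a $q$-efficient strategy must lose when the equalities fail, how much `IMED-EC` loses, and whether the difference can be removed.

**Outline and contributions** Section 2 gives a lower bound for all $q$-efficient strategies. Section 3 recalls `IMED-EC` and introduces `MOSS-EC`. Section 4 determines the regret of `IMED-EC` for distinct means, bounds it for an overestimated $q$, and finds its almost sure and worst-case behaviour. Section 5 shows that `MOSS-EC` matches the lower bound and is minimax optimal. For fixed $K\ge2q$, the two strategies compare as follows.

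| Configurations | `IMED-EC` | `MOSS-EC` |
|---|---|---|
| At least $q$ optimal arms | $\le(\mathfrak C(\mu)/q+o(1))\log T$ | $\le(\mathfrak C(\mu)/q+o(1))\log T$ |
| Distinct means | $T/(\log T)^{(K-q+1)/q+o(1)}$ | $\le(\mathfrak C(\mu)+o(1))\log T$ |
| Worst case on $\mathcal B_q\cap[0,1]^K$ | $\Theta(T^{1-1/(2q)})$ | $O(\sqrt{KT/q})$ |

All proofs are in the appendix.

## 2 A regret lower bound outside the structure

A $q$-efficient strategy must explore less whenever a large class appears to be optimal. The danger comes from the arms hidden above that class.

**Definition 3** (Hidden arms). *Let $j(\mu)$ be the number of arms strictly better than the best class of size at least $q$. If there is no such class, set $j(\mu)=\infty$.*

Thus $j(\mu)=0$ exactly when there are at least $q$ optimal arms.

**Theorem 1** (Price of the factor $q$). *If $0<j(\mu)<q$, every $q$-efficient strategy satisfies*
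$$\mathcal R(\mu,T)\ge T^{1-j(\mu)/q-o(1)}.$$

The proof is a standard change of measure, in which the hidden arms are moved far down. The bound concerns only configurations with an exact tie between $q$ suboptimal arms. Theorem 6 shows that there is no other obstruction.

## 3 Two strategies for bandits with equivalence classes

We write $N_a$ and $\widehat\mu_a$ for the count and empirical mean of arm $a$ just before a pull.

**`IMED-EC`** The *leader* $b$ is the arm with the largest empirical mean, denoted $\widehat\mu^*$. The index of arm $a$ is
$$I_a=\tfrac12N_a(\widehat\mu^*-\widehat\mu_a)^2+\log N_a .$$
After pulling each arm once, `IMED-EC` pulls the leader if $\log N_b$ is at most the sum of the $q$ smallest indexes. Otherwise it pulls the non-leader with the smallest index, and we say that this arm is *explored*.

**`MOSS-EC`** Draw $V_1,\dots,V_K$ independently and uniformly in $[0,1]$. At round $t$, arm $a$ has the budget $c_a(t)=(qt/K)e^{-qV_a}$. It is *active* if $c_a(t)\ge1$ or if it has the smallest $V_a$. It is *well sampled* if $N_a\ge\max\{1,\log^3t\}$.

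Let $\widehat\mu_{a,n}$ be the mean of the first $n$ rewards of arm $a$. For $\alpha\in\{1/q,1\}$, set $U^\alpha_{a,0}(t)=+\infty$ and
$$U^\alpha_{a,n}(t)=\widehat\mu_{a,n}+\frac{\sqrt{2\alpha y}+y^{1/4}}{\sqrt n},\qquad y=\log_+\frac{c_a(t)}{n}.$$

**Algorithm 1** `MOSS-EC`

> At each round $t=1,2,\dots$:
> 1. Set $\alpha_t=1/q$ if at least $q$ arms are well sampled and the $q$ largest empirical means among them lie within $(\log t)^{-1/2}$ of each other. Otherwise set $\alpha_t=1$.
> 2. Pull an active arm maximizing $U^{\alpha_t}_{a,N_a}(t)$.

As for `IMED-EC`, the horizon is not needed and a round costs at most one sort.

**Intuition** The index is a variant of MOSS [Audibert and Bubeck, 2009] with unequal budgets, an idea due to Lattimore [2015]. Random budgets act as a gradual subsampling that starts with about $K/q$ arms. Step 1 divides the exploration by $q$ only while a tie between $q$ arms is observed at the top, much as Hodges' estimator tests for a special parameter value. Checking a true tie is free, since the arms involved are optimal.

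## 4 Regret analysis of `IMED-EC`

Let $\log_{(\ell)}$ denote the logarithm iterated $\ell$ times.

**Theorem 2** (Distinct means). *Suppose that the means are pairwise distinct, and let $\ell=\lceil (q-1)/(K-q)\rceil$. Under `IMED-EC`,*
$$\mathcal R(\mu,T)=\frac{T}{(\log_{(\ell)}T)^{\frac{1+\ell(K-q)}{q}+o(1)}}.$$
*In particular, $\mathcal R(\mu,T)=T/(\log T)^{(K-q+1)/q+o(1)}$ when $K\ge2q-1$.*

**Discussion** Almost every perturbation of a configuration in $\mathcal B_q$ therefore makes the regret nearly linear. The cause is the sum in the exploration rule. An arm that leads for $n$ rounds and is then overtaken by a better one has an index of order $n$. Once $K-q$ arms are in this state, every set of $q$ non-leaders contains one of them. Exploration then stops for $e^{\Omega(n)}$ rounds, however small the index of the best arm is. When $K-q$ is small this mechanism can be repeated, which produces the iterated logarithm.

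For general means, the regime depends on the sizes of the two best classes.

**Theorem 3** (Overestimated $q$). *Let $m<q$ be the number of optimal arms, and let $r$ be the size of the second best class. Under `IMED-EC`, $\mathcal R(\mu,T)\ge T^{1-m/q-o(1)}$. Moreover:*

*(i) If $q<m+r$, then $\mathcal R(\mu,T)\le T^{1-\kappa+o(1)}$, where $\kappa=\min\left\{\frac mq,\frac{r-1}{2(q-m)}\right\}$.*

*(ii) If $q\ge m+r$, then $\mathcal R(\mu,T)\ge T/(\log T)^{O(1)}$.*

Consider the four classes of ten arms in Figure 15 of Pesquerel et al. [2021]. The regret is logarithmic for $q\le10$, equals $T^{1-10/q+o(1)}$ for $11\le q\le18$, and is nearly linear for $20\le q<40$. The next result explains why simulations can miss this.

**Theorem 4** (Typical runs and dispatching). *For every configuration, the following holds almost surely under `IMED-EC`. There is an optimal arm $a_*$ such that*
$$\frac{N_a(T)}{\log T}\to\frac{2}{q\Delta_a^2}\quad\text{if }\Delta_a>0,\qquad\qquad\frac{\log N_a(T)}{\log T}\to\frac1q\quad\text{if }\Delta_a=0,\ a\ne a_*.$$

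On a typical run, increasing $q$ thus reduces the asymptotic regret whether or not the structure is present. The uneven dispatching is also extreme, as one optimal arm takes all but $T^{1/q+o(1)}$ pulls at most. The other arms are sampled too rarely to reveal an advantage of order $T^{-1/(2q)}$. This has a cost even inside $\mathcal B_q$.

**Theorem 5** (Worst case). *Let $K\ge2q$. There are a constant $c_K>0$ and a universal constant $C$ such that, under `IMED-EC` and for all large $T$,*
$$c_K\,T^{1-\frac1{2q}}\le\sup_{\mu\in\mathcal B_q\cap[0,1]^K}\mathcal R(\mu,T)\le CK\,T^{1-\frac1{2q}}.$$

## 5 Regret analysis of `MOSS-EC`

**Theorem 6** (Upper bounds). *`MOSS-EC` has the following properties.*

*(i) It is $q$-efficient.*

*(ii) If $0<j(\mu)<q$, then $\mathcal R(\mu,T)=O(T^{1-j(\mu)/q})$.*

*(iii) If $j(\mu)\ge q$, and in particular if the means are distinct, then $\limsup_T\mathcal R(\mu,T)/\log T\le\mathfrak C(\mu)$.*

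*(iv) There is a universal constant $C$ such that, for all $K$, $q$, $T$ and $\mu\in[0,1]^K$,*
$$\mathcal R(\mu,T)\le C\sqrt{KT/q}+(\mu_1-\mu_q)T.$$

**Discussion** By Theorem 1 and parts (i)–(iii), one strategy attains the smallest regret exponent compatible with $q$-efficiency at every configuration. On $\mathcal B_q$ the last term in (iv) vanishes. The remaining rate is optimal for $K\ge2q$ and $T\ge K/q$, because a learner who is told the groups still faces $\lfloor K/q\rfloor$ arms. So `MOSS-EC` has both the asymptotic guarantee of Pesquerel et al. [2021] and the minimax rate of Ji et al. [2026b].

## 6 Conclusion

The factor $q$ forces polynomial regret only when between $1$ and $q-1$ arms lie above the best class of size at least $q$. `MOSS-EC` pays this price and has logarithmic regret everywhere else. `IMED-EC` has nearly linear expected regret at almost every configuration.

Our results are for Gaussian rewards, and those on `IMED-EC` are asymptotic. Its exact exponent in Theorem 3(i) remains open when $\kappa<m/q$. Theorem 1 uses Definition 2 in full, and a strategy required to gain the factor $q$ only on $\mathcal B_q$ may pay less.

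## A Notations and preliminary lemmas

The rewards $X_{a,1},X_{a,2},\dots$ of each arm are drawn in advance. The values $\widehat\mu_{a,n}$ are almost surely pairwise distinct. For a given arm, $W_n=n(\mu_a-\widehat\mu_{a,n})$ is a standard Gaussian random walk, which we view as a Brownian motion at integer times. Define
$$G_a(\varepsilon)=\sup_{n\ge1:\,W_n\ge\varepsilon n}\left\{\frac{(W_n-\varepsilon n)^2}{2n}+\log n\right\},\quad H_a(n)=\max_{k\ge n}\frac{W_k}{k},\quad Z_a(t)=\max_{k\le t}\frac{(W_k)_+^2}{2k},$$
with $\sup\emptyset=-\infty$. The maximum $H_a(n)$ is positive and attained, because $W_k/k$ tends to $0$ and is positive infinitely often. The constant $C$ may change from line to line.

**Lemma 1** (Random walk bounds). *For $\varepsilon,x>0$ and $t\ge2$, with $C$ universal:*

*(a) $\mathbb Ee^{G_a(\varepsilon)}<\infty$, $\ \mathbb Ee^{G_a(\varepsilon)/2}\le C/\varepsilon$, and $\mathbb Ee^{Z_a(t)/2}\le C\log t$.*

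*(b) $\mathbb P(H_a(n)>x)\le e^{-nx^2/2}$ and $\mathbb P(H_a(n)\le x)\le8x\sqrt n$.*

*Proof.* (a) Bounding the supremum by a sum and integrating gives
$$\mathbb Ee^{G_a(\varepsilon)}\le\varepsilon^{-1}\sum_n\sqrt{n/(2\pi)}\,e^{-n\varepsilon^2/2}<\infty.$$
Let $\xi$ be standard normal. By the reflection principle, for every $s\ge1$,
$$\mathbb E\max_{s/\sqrt2<n\le s}e^{(W_n)_+^2/(4n)}\le\mathbb Ee^{\sqrt2\,\xi^2/4}\le2.$$
Summing over the blocks $s=2^{i/2}$ that meet $[1,t]$ bounds $\mathbb Ee^{Z_a(t)/2}$. If $W_n\ge\varepsilon n$, then $(W_n-\varepsilon n)^2\le W_n^2-\varepsilon^2n^2$. Summing over all blocks therefore gives $\mathbb Ee^{G_a(\varepsilon)/2}\le2\sum_s\sqrt s\,e^{-\varepsilon^2s/6}\le C/\varepsilon$.

(b) By time inversion, the supremum of $W_s/s$ over real $s\ge n$ has the law of $|\xi|/\sqrt n$. This gives the first bound.

For the second, assume $x\sqrt n\le1$ and condition on $W_n$, with $y=xn-W_n\ge0$. Let $\tau$ be the first time that $S_k=W_{n+k}-W_n-xk$ exceeds $y$. Let $\mathbb E'$ refer to the law under which $S$ has drift $+x$. A change of measure gives
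$$\mathbb P(\tau=\infty)=\mathbb E'(1-e^{-2xS_\tau})\le2x\,\mathbb E'S_\tau\le2x(y+x+1).$$
The last step holds because a Gaussian has decreasing mean residual life, so the mean overshoot is at most $\mathbb E(x+\xi\mid x+\xi>0)\le x+1$. Averaging over $W_n$ yields $2x(xn+\sqrt n+x+1)\le8x\sqrt n$. ∎

The next facts are close to Lemma 4 of Pesquerel et al. [2021].

**Lemma 2** (Empirical bounds). *Consider a round $t>K$ of `IMED-EC`, with leader $b$.*

*(E1) If $b$ is pulled, then $\log N_b\le\sum_{i\in S}I_i$ for every set $S$ of $q$ arms.*

*(E2) If $a$ is explored, then some $q$ non-leaders have indexes summing to less than $\log N_b$. Moreover $I_a$ is the smallest of all indexes, and $q\log N_a\le qI_a<\log N_b\le\log t$.*

*(E3) If $\widehat\mu^*\le\mu_i-\varepsilon$, then $I_i\le G_i(\varepsilon)$.*

*Proof.* Indexes are nonnegative and $I_b=\log N_b$, so a sum smaller than $\log N_b$ cannot include the leader. With the sampling rule, this gives (E1) and (E2). For (E3), use $\widehat\mu_i\le\widehat\mu^*\le\mu_i-\varepsilon$. ∎

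The last lemma uses the lowest point of a running mean, as do analyses of the greedy strategy [Bayati et al., 2020].

**Lemma 3** (Two arms of one class). *Let $n\le N$, and suppose that up to time $T$ no arm having at least $n$ pulls is explored. Let $a$ and $b$ belong to the same class and both have at least $N$ pulls at time $T$. If $a$ reaches $n$ pulls before $b$ does, then*
$$H_b(n)\le\max\{H_a(N),H_b(N)\}.$$

*Proof.* Let $n'\ge n$ be the count of $a$ when $b$ reaches $n$. Consider the smallest of the values $\widehat\mu_{b,k}$, $k\ge n$, and $\widehat\mu_{a,k}$, $k\ge n'$. If the inequality fails, this minimum occurs at a count $k<N$. The arm concerned is then pulled at count $k$, necessarily as the leader. At that moment the other arm has a smaller empirical mean, which is among the values considered. This is a contradiction. ∎

## B Proof of the regret lower bound

*Proof of Theorem 1.* Let $j=j(\mu)$ and $x=\mu_{j+1}$. For $D>0$, let $\mu'$ be obtained by moving arms $1,\dots,j$ to $x-D$. It has at least $q$ optimal arms. By $q$-efficiency, the laws of the first $T$ rounds satisfy
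$$\mathrm{KL}(\mathbb P_{\mu'}\|\mathbb P_\mu)=\sum_{a\le j}\mathbb E_{\mu'}N_a(T)\frac{(\mu_a-x+D)^2}{2}\le(\beta+o(1))\log T,\qquad\beta=\frac jq\Big(1+\frac{\mu_1-x}{D}\Big)^2.$$
Let $E$ be the event that these $j$ arms receive at most $T/2$ pulls in total. Markov's inequality gives $\mathbb P_{\mu'}(E)\to1$. By data processing [Garivier et al., 2019], the divergence is at least $\mathbb P_{\mu'}(E)\log(1/\mathbb P_\mu(E))-\log2$. Hence $\mathbb P_\mu(E)\ge T^{-\beta-o(1)}$.

On $E$, at least $T/2$ pulls each cost $\mu_1-x$ or more under $\mu$. Letting $D\to\infty$ concludes. ∎

## C Proofs for `IMED-EC`

By (E2), Lemma 3 applies with $n=\lceil T^{1/q}\rceil$. With Lemma 1(b), for $N\ge n$ and $x>0$,
$$\mathbb P(\text{two arms of one class have at least $N$ pulls at time }T)\le K\big(8x\sqrt n+e^{-Nx^2/2}\big).\tag{1}$$

### C.1 Proof of Theorem 4

**Every arm is pulled infinitely often.** Suppose not. Empirical means are bounded, so some index stays bounded. By (E2), explored arms have bounded counts, and there are finitely many explorations.

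After the last exploration, two arms cannot both be pulled infinitely often. Indeed, as in Lemma 3, the one attaining the smallest of their future empirical means cannot be pulled at that count. So eventually a single arm is pulled, always as the leader, while the other $K-1\ge q$ indexes stay bounded. This contradicts (E1).

**Upper bounds.** All empirical means converge, so the leader is eventually optimal. For suboptimal $a$, (E2) gives $N_a(T)\le(2+o(1))\log T/(q\Delta_a^2)$.

For $\gamma>0$, apply (1) with $N=\lceil T^{1/q+\gamma}\rceil$ and $x=\log T/\sqrt N$, and use Borel–Cantelli along $T=2^i$. All optimal arms but one then have at most $T^{1/q+o(1)}$ pulls. The remaining arm has $T-o(T)$ pulls, so it is eventually a fixed arm $a_*$.

**Lower bounds.** Consider the last pull of $a_*$ up to time $T$. By (E2), $a_*$ is the leader at that pull. A suboptimal arm then has $I_a=(1+o(1))N_a\Delta_a^2/2$. Any other optimal arm has $I_a=\log N_a+O(\log\log T)$, by the law of the iterated logarithm.

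Every non-leader thus has index at most $(1/q+o(1))\log T$. By (E1), any $q$ of these indexes sum to at least $(1-o(1))\log T$. Each is therefore at least $(1/q-o(1))\log T$, which gives both limits. ∎

### C.2 Proof of Theorem 5

**Lower bound.** Take $\mu=0$, and let $\mathbb P_0$ be its law. By (1), there is an integer $A=A(K)$ such that, with probability at least $1/2$, at most one arm reaches $N=A\lceil T^{1/q}\rceil$ pulls. Of two disjoint sets of $q$ arms, one set $S$ therefore satisfies $\mathbb P_0(E)\ge1/4$, where $E=\{N_a(T)<N\text{ for all }a\in S\}$.

Raise the arms of $S$ to $\Delta=(qN)^{-1/2}$. The new configuration $\mu'$ lies in $\mathcal B_q$. The event $E$ depends on the arms of $S$ only through their first $N$ rewards, so Cauchy–Schwarz gives $\mathbb P_0(E)^2\le e^{qN\Delta^2}\mathbb P_{\mu'}(E)$. Hence $\mathcal R(\mu',T)\ge\Delta(T-qN)/(16e)$, which has the required order.

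**Upper bound.** Fix a suboptimal arm $a$ and let $\varepsilon=\Delta_a/3$. Split its pulls after the first into three kinds.

1. *Pulls with $\widehat\mu_a>\mu_a+\varepsilon$.* Their expected number is at most $\min\{T,2/\varepsilon^2\}\le\sqrt{2T}/\varepsilon$.
2. *Other pulls with $\widehat\mu^*>\mu_1-\varepsilon$.* These are explorations, and (E2) gives $N_ae^{N_a\varepsilon^2/2}\le T$. So $N_a\le\sqrt{2T}/\varepsilon$.
3. *Pulls with $\widehat\mu^*\le\mu_1-\varepsilon$.* Lemma 2 gives $\log N_a\le\sum_{i\le q}G_i(\varepsilon)$.

The number of pulls of the third kind is at most
$$\min\Big\{T,\prod_{i\le q}e^{G_i(\varepsilon)}\Big\}\le T^{1-\frac1{2q}}\prod_{i\le q}e^{G_i(\varepsilon)/(2q)}.$$
By independence, Jensen's inequality and Lemma 1(a), its expectation is at most $CT^{1-1/(2q)}/\varepsilon$. Multiplying by $\Delta_a$ and summing over $a$ concludes. ∎

### C.3 Lower bounds in Theorems 2 and 3

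From now on, $\varepsilon\in(0,1]$ is such that different means differ by at least $4\varepsilon$. Constants may depend on $\mu$, $K$, $q$ and $\varepsilon$. Put $d=K-q$. For Theorem 2, put $J=2+\ell d$, so that $q+1\le J\le K$.

**First bound of Theorem 3.** Suppose that $H_K(1)\le1$ and that each optimal arm has a first reward below $\mu_K-1-\sqrt{2\log T/q}$. This event has probability $T^{-m/q-o(1)}$. On it, an optimal arm with one pull never leads and has index at least $\log T/q$. By (E2), no optimal arm is pulled again up to time $T$.

**A trapping event.** We treat Theorem 2 and Theorem 3(ii) together, taking $J=K$ for the latter. Let $z$ be large and $\lambda=z^2/2$. Consider the event $E_z$ on which:

- $X_{a,1}\in[a-1-z,\,a-z)$ for $a<J$, and $|X_{a,1}-\mu_a|\le\varepsilon$ for $a\ge J$;
- $\left|\sum_{i=2}^k(X_{a,i}-\mu_a)\right|\le\min\{\varepsilon(k-1),2\sqrt{k\log k}\}$ for all $a$ and all $k\ge2$.

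Šidák's inequality [1967] states that $\mathbb P(\bigcap_k\{|S_k|\le s_k\})\ge\prod_k\mathbb P(|S_k|\le s_k)$ for centred, jointly Gaussian $S_k$. It shows that the second condition has positive probability. Hence
$$\mathbb P(E_z)=e^{-(J-1+o(1))\lambda}.\tag{2}$$

Write $z'=z+\mu_1$. On $E_z$, for all $a$ and $k$,
$$\mu_a-\varepsilon-\frac{z'}{k}\mathbb 1\{a<J\}\le\widehat\mu_{a,k}\le\mu_a+\varepsilon.$$
In particular, $\widehat\mu^*$ stays in $[\mu_K-\varepsilon,\mu_1+\varepsilon]$.

Call an arm $a<J$ *asleep* until its second pull, at which it *wakes*. Sleeping arms never lead and have index $(1+o(1))\lambda$. They can wake only by exploration, and hence in the order $J-1,J-2,\dots,1$. By (E2), whenever an arm wakes,
$$\text{all indexes are at least }(1-o(1))\lambda,\quad\text{and the leader has at least }y=e^{(q-o(1))\lambda}\text{ pulls}.\tag{3}$$

**Theorem 2.** We claim that the leader is $b$ when arm $b-1$ wakes. For $b=J$ this follows from the bounds on the empirical means. For $b<J$, any other leader is worse than $b$. The count $k\ge2$ of arm $b$ would then satisfy $0\le\widehat\mu^*-\widehat\mu_b\le z'/k-2\varepsilon$. This gives $k=O(z)$ and
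$$I_b\le z'^2/4+\log k=(1/2+o(1))\lambda,$$
contradicting (3).

Suppose that arm 1 wakes. For $2\le b\le J$, let $n_b\ge y$ be the count of $b$ when $b-1$ wakes. At that moment $\widehat\mu^*\ge\mu_b-2\varepsilon$, so $I_i\ge n_i\varepsilon^2/2$ for $b<i\le J$. If $b+d\le J$, any $q$ non-leaders include one of $b+1,\dots,b+d$. By (E2),
$$n_b\ge\phi\big(\min\{n_{b+1},\dots,n_{b+d}\}\big),\qquad\phi(x)=e^{\varepsilon^2x/2}.$$
By induction on $s$, we have $n_b\ge\phi^{\circ s}(y)$ for $2\le b\le J-sd$. Taking $s=\ell$ gives $\log_{(\ell)}n_2\ge y/C$.

Fix $\gamma>0$ and choose $q\lambda=(1+\gamma)\log\log_{(\ell)}T$. Then $n_2>T$ for large $T$, so on $E_z$ arm 1 is pulled only once in $T$ rounds. Thus $\mathcal R(\mu,T)\ge\Delta_2(T-1)\mathbb P(E_z)$. The lower bound follows from (2) on letting $\gamma\to0$.

**Theorem 3(ii).** Consider a moment when a class other than the worst has an arm waking for the first time. The class just below it is entirely awake, and the leader belongs to that class or a worse one. Suppose that an arm $i$ of the class just below has count $k\le e^{\lambda/100}$. By (3) and the second condition of $E_z$,
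$$\sqrt k(\widehat\mu^*-\mu_i)\le o(1),\qquad\sqrt k(\mu_i-\widehat\mu_i)\le z'/\sqrt2+2\sqrt{\log k}\le(1.2+o(1))\sqrt\lambda.$$
Then $I_i\le(0.73+o(1))\lambda$, contradicting (3).

Take $\lambda=200\log\log T$. When the first optimal arm wakes, every suboptimal arm therefore has at least $\log^2T$ pulls. The leader is then in the second class, and all arms of lower classes have index larger than $\log T$. Only $m+r-1<q$ other non-leaders remain. By (E2), no optimal arm wakes up to time $T$. Since $\mathbb P(E_z)\ge(\log T)^{-O(1)}$, the bound follows. ∎

### C.4 Upper bounds in Theorems 2 and 3

Write $G_a=\max\{G_a(\varepsilon),0\}$. Let $n_0\ge1$ be the least integer such that $|\widehat\mu_{a,n}-\mu_a|\le\varepsilon$ for all $a$ and all $n\ge n_0$. It has an exponential tail. Call an arm *accurate* once it has $n_0$ pulls, and let $\sigma$ be the first time $t\ge K$ at which an optimal arm is accurate.

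After $\sigma$, an accurate suboptimal arm is pulled only by exploration, and only while $2q\varepsilon^2N_a\le\log T$. Hence
$$\mathcal R(\mu,T)\le C\,\mathbb E\min\{\sigma,T\}+C\log T.\tag{4}$$

By (E3), when the leader is accurate, $I_i\le G_i$ for every strictly better arm $i$. If an accurate arm $a$ is explored before $\sigma$, the leader has more pulls, so it is accurate and therefore suboptimal. In this situation (E2) gives
$$I_a\le w:=\min_{i:\Delta_i=0}G_i.\tag{5}$$

**Theorem 2.** Let $M_b=\max_{i\ge b}N_i(\sigma)$, with $M_b=0$ for $b>K$. Let
$$Q=n_0+\sum_aG_a,\qquad\Gamma=\frac q{J-1}\sum_{i<J}G_i.$$
Consider a pull of an accurate arm $b\ge2$ before $\sigma$. If it is an exploration, distinctness of the means and (5) give $2\varepsilon^2N_b\le G_1$. If $b$ is the leader, we have two bounds.

- When $b\ge J$, averaging (E1) over the $q$-subsets of $\{1,\dots,J-1\}$ gives $\log N_b\le\Gamma$.
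- In all cases, apply (E1) to $q$ arms outside $\{b,\dots,b+d-1\}$. Those with $i<b$ have $I_i\le G_i$. The others have $I_i\le CN_i+2G_i$, since $\widehat\mu^*-\widehat\mu_i\le C+(\mu_i-\varepsilon-\widehat\mu_i)_+$. So $\log N_b\le C(Q+M_{b+d})$.

It follows that $M_J\le e^\Gamma+CQ$, and that $M_b\le e^{C(Q+M_{b+d})}$ for $b\ge2$. Iterate the second inequality $\ell$ times from $b=2$, and use $\sigma\le n_0+KM_2$. For large $t$, the event $\sigma>t$ then implies $C(e^\Gamma+Q)\ge\log_{(\ell)}t$.

By Lemma 1(a), $e^\Gamma+Q$ has a finite moment of order $(J-1)/q$. Therefore $\mathbb P(\sigma>t)\le C(\log_{(\ell)}t)^{-(J-1)/q}$. We conclude with (4) and $\mathbb E\min\{\sigma,T\}\le\sqrt T+T\,\mathbb P(\sigma>\sqrt T)$. ∎

**Theorem 3(i).** By (4), it suffices to show that $\mathbb P(\sigma>t)\le t^{-\kappa+o(1)}$. Fix a small $\gamma>0$ and let $t$ be large. Outside an event of superpolynomially small probability,
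$$n_0\le t^\gamma,\qquad\max\{|\widehat\mu_{a,k}-\mu_a|,\,H_a(k)\}\le\frac{\log t}{\sqrt k}\quad\text{for all }a\text{ and all }k\le t.\tag{6}$$

Assume (6) and $\sigma>t$. Let $b$ be the first arm to reach $\lfloor t/K\rfloor$ pulls, and consider the state just before that pull. Arm $b$ has the largest count. It is accurate, hence suboptimal, and it is the leader by (E2). If it lies below the second class, (E1) gives $\log N_b\le\sum_{i\le q}G_i$, which has probability $O(1/t)$.

Suppose instead that $b$ belongs to the second class $\mathcal S$, and let $p=(q-m)/(r-1)\le1$. Apply (E1) to the optimal arms together with $q-m$ arms of $\mathcal S\setminus\{b\}$. The inequality remains true if indexes are capped at $\log t$. Averaging over the choice of these arms gives
$$\log N_b\le\sum_{i\le m}G_i+p\sum_{a\in\mathcal S\setminus\{b\}}\min\{I_a,\log t\}.\tag{7}$$
Each capped index is at most $\log N_a+Z_a(t)+\gamma\log t$. This is clear if $N_a\ge t^{1-\gamma}$. Otherwise it follows from (6), which gives $\sqrt{N_a}\,|\widehat\mu^*-\mu_a|=O(t^{-\gamma/2}\log t)$ and $2Z_a(t)\le\log^2t$.

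*Control of the counts.* Let $n=\lceil t^\gamma e^w\rceil$. By (5), no arm having at least $n$ pulls has been explored. List the arms of $\mathcal S$ with at least $n$ pulls in the order in which they reached $n$. For each listed arm $a$ except the first, let $N'_a$ be the minimum of $N_a$ and the largest count among earlier arms.

The numbers $N'_a$ are exactly the listed counts with one largest count removed. Lemma 3 and (6) give $H_a(n)\le\log t/\sqrt{N'_a}$. With $Y_a=\log_+\big(1/(nH_a(n)^2)\big)$, we obtain
$$\sum_{a\in\mathcal S\setminus\{b\}}\log N_a\le(r-1)(\log n+2\log\log t)+\sum_{a\in\mathcal S}Y_a.$$
Insert this in (7) and use $w\le\frac1m\sum_{i\le m}G_i$:
$$(1-C\gamma)\log t\le\frac qm\sum_{i\le m}G_i+p\sum_{a\in\mathcal S}\big(Y_a+Z_a(t)\big).\tag{8}$$

*Probability of (8).* Condition on the rewards of the optimal arms, which fixes $n$. The pairs $(Y_a,Z_a(t))$ are then independent across $a\in\mathcal S$. Lemma 1(b) gives $\mathbb P(Y_a>u)\le8e^{-u/2}$.

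The variable $Y_a$ is nondecreasing in the rewards of $a$, while $Z_a(t)$ is nonincreasing. By Harris's inequality [1960], oppositely monotone functions of independent variables are nonpositively correlated. With Lemma 1(a), uniformly in $n$,
$$\mathbb Ee^{(1-\gamma)(Y_a+Z_a(t))/2}\le\mathbb Ee^{(1-\gamma)Y_a/2}\;\mathbb Ee^{Z_a(t)/2}\le C_\gamma\log t.$$
Multiply (8) by $(1-\gamma)\kappa$, exponentiate, and apply Markov's inequality. Since $\kappa q/m\le1$ and $\kappa p\le1/2$, the probability of (8) is at most $C_\gamma(\log t)^r\,t^{-\kappa(1-\gamma)(1-C\gamma)}$. Letting $\gamma\to0$ concludes. ∎

## D Proofs for `MOSS-EC`

Let $F^\alpha_a(t,x)$ be the event that $c_a(t)<1$ or $\inf_nU^\alpha_{a,n}(t)<\mu_a-x$. These events are independent across arms and nonincreasing in $t$. Write $L=K/q$.

**Lemma 4** (Underestimation). *Let $0<x\le1$.*

*(a) For fixed $K$, $q$ and $x$, $\ \mathbb P(F^\alpha_a(t,x))=O\big(t^{-\alpha}e^{-\sqrt{\log t}/4}\big)$.*

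*(b) For a universal constant $C$, $\ \mathbb P(F^{1/q}_a(t,x))^q\le CL/(tx^2)$.*

*Proof.* Condition on $V_a$, and suppose that $y_0=\log(c_a(t)x^2)\ge0$, so that $c_a(t)\ge1$. We first show that, with $C$ universal,
$$\mathbb P(F^\alpha_a(t,x)\mid V_a)\le Ce^{-\alpha y_0-\sqrt{y_0}/4}.\tag{9}$$

Rescale time by $s=x^2n$. The event implies that a Brownian motion $B$ satisfies $B_s>z_i\sqrt s$ for some $i\in\mathbb Z$ and $s\in[e^{-i-1},e^{-i}]$, where
$$z_i^2=e^{-i-1}+2\alpha y_i+\sqrt{y_i},\qquad y_i=(y_0+i)_+.$$
Split this interval into $\lceil z_i^2\rceil$ pieces of equal ratio and apply the reflection principle to each. The probability for a given $i$ is at most
$$\lceil z_i^2\rceil e^{(1-z_i^2)/2}\le C\exp\big(-e^{-i}/8-\alpha y_i-\sqrt{y_i}/3\big).$$
For $i\ge0$, use $y_i\ge y_0$ and $\sqrt{y_i}/3\ge\sqrt{y_0}/4+\sqrt i/12$. For $i<0$, use $\alpha y_i+\sqrt{y_i}/3\ge\alpha y_0+\sqrt{y_0}/3-2|i|$. Both series converge, which proves (9).

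Part (a) follows because $y_0=\log t+O(1)$ uniformly in $V_a$. For (b), we may assume that $u=\log(tx^2/L)\ge0$. Since $y_0=u-qV_a$, integrating (9) over $V_a$ gives
$$\mathbb P(F^{1/q}_a(t,x))\le\Big(1-\frac uq\Big)_++\frac{Ce^{1-u/q}}{q}\int_0^\infty e^{-\sqrt y/4}\,dy\le e^{-u/q}\Big(1+\frac {C'}q\Big).$$
Raising this to the power $q$ concludes. ∎

### D.1 Proof of Theorem 6(i)–(iii)

Take $\varepsilon$ as in Appendix C.3. We split the pulls of a suboptimal arm $a$ according to its index.

**Pulls with index at least $\mu_1-\varepsilon$.** Those with $\widehat\mu_a>\mu_a+\varepsilon$ have bounded expected number. Since $c_a(t)\le t$, the others number at most
$$1+\max_{t\le T}\frac{\big(\sqrt{2\alpha_t\log t}+(\log t)^{1/4}\big)^2}{(\Delta_a-2\varepsilon)^2}.\tag{10}$$
This is always at most $(2+o(1))\log T/(\Delta_a-2\varepsilon)^2$.

If $j(\mu)=0$, we claim that almost surely $\alpha_t=1/q$ for all large $t$. Suppose that an optimal arm is not well sampled at a large round $t$. By the law of the iterated logarithm, its index is at least $\mu_1+(\log t)^{-3/2}$ throughout rounds $[t/2,t)$. But some arm is pulled in these rounds with count at least $t/(3K)$, and its index is at most $\mu_1+O(\sqrt{\log t/t})$. This is a contradiction.

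So all optimal arms are eventually well sampled. Every well-sampled arm has estimation error $o((\log t)^{-1/2})$, and the claim follows. By dominated convergence, the expectation of (10) is then at most $(2/q+o(1))\log T/(\Delta_a-2\varepsilon)^2$.

**Pulls with index below $\mu_1-\varepsilon$.** At such a pull, $F^{\alpha_t}_1(t,\varepsilon)$ occurs. There are three cases.

1. *$\alpha_t=1$.* By Lemma 4(a), the expected number of such rounds is finite.

2. *$\alpha_t=1/q$ and $a$ is not well sampled.* Let $\zeta$ be the last round at which $F_1^{1/q}(t,\varepsilon)$ occurs. By monotonicity and Lemma 4(a), $\mathbb P(\zeta\ge t)=O(t^{-1/q})$. There are at most $1+\log^3\zeta$ such pulls, and this has finite expectation.

3. *$\alpha_t=1/q$ and $a$ is well sampled.* Outside events of summable probability, all well-sampled arms have error at most $\varepsilon$. For large $t$, the $q$ arms selected in step 1 then belong to one class, whose mean is at least $\mu_a$. This is impossible if $j(\mu)=\infty$.

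   Otherwise, arms $1,\dots,k$ are strictly better than $a$, where $k=j(\mu)$ if $0<j(\mu)<q$, and $k=q$ in the remaining cases. The index of $a$ is at most $\mu_a+2\varepsilon$, so $F_i^{1/q}(t,\varepsilon)$ occurs for all $i\le k$. This has probability $O(t^{-k/q}e^{-\sqrt{\log t}/4})$. The sum over $t\le T$ is $O(1)$ if $k=q$, and $O(T^{1-k/q})$ otherwise.

Adding these bounds and letting $\varepsilon\to0$ proves (i)–(iii). ∎

### D.2 Proof of Theorem 6(iv)

Here all constants are universal. We may assume $T\ge L$, since otherwise $\mathcal R(\mu,T)\le T\le\sqrt{LT}$. Let $a_t$ be the arm pulled at round $t$, and let $\xi_t$ be its reward minus $\mu_{a_t}$. Each $\xi_t$ is standard normal.

Let $D_t\in[0,\infty]$ be the infimum of the $x\ge0$ such that $F_i^{1/q}(t,x)$ fails for some $i\le q$. It is nonincreasing in $t$. Since $U^1\ge U^{1/q}$, the arm pulled at round $t$ has index at least $\mu_q-D_t$. Lemma 4(b) gives $\mathbb P(D_t>x)\le CL/(tx^2)$ for $x\le1$. By integration and Cauchy–Schwarz,
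$$\eta_t:=\min\{D_t,1\}+|\xi_t|\mathbb 1\{D_t>1\}\qquad\text{satisfies}\qquad\mathbb E\eta_t\le C\sqrt{L/t}.\tag{11}$$

Let $a$ be an arm that is pulled, and let $t_a\le T$ be the round of its last pull. We claim that
$$(\mu_q-\mu_a)N_a(T)\le\sum_{t\le T:\,a_t=a}(\xi_t+\eta_t)+C\sqrt{c_a(T)}+1+|\xi_{t_a}|.\tag{12}$$
If $D_{t_a}>1$, every summand is at least $1$, so (12) holds. It is also clear when $N_a(T)=1$. In the remaining case, let $n=N_a(T)-1$. The function $e^{-y/2}(\sqrt{2y}+y^{1/4})$ is bounded, so the index at round $t_a$ gives
$$\mu_q-D_{t_a}\le\widehat\mu_{a,n}+C\sqrt{c_a(T)}/n.$$
Multiplying by $n$ and using $D_{t_a}\le\eta_t$ for $t\le t_a$ yields (12).

Now sum (12) over the pulled arms and take expectations. The noise terms $\xi_t$ have mean zero, and the terms $\eta_t$ contribute at most $C\sqrt{LT}$ by (11). For the budgets,
$$\mathbb E\sum_a\sqrt{c_a(T)}\le K\sqrt{T/L}\cdot\frac2q=2\sqrt{LT}.$$
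Finally, only active arms are pulled, so their number $A$ satisfies $\mathbb EA\le1+L\log(T/L)\le4L(T/L)^{1/3}$. By Hölder's inequality,
$$\mathbb E\sum_{a\text{ pulled}}(1+|\xi_{t_a}|)\le(\mathbb EA)^{3/4}\Big(\mathbb E\sum_{t\le T}(1+|\xi_t|)^4\Big)^{1/4}\le C\sqrt{LT}.$$
Therefore $\mathbb E\sum_{t\le T}(\mu_q-\mu_{a_t})\le C\sqrt{KT/q}$. Adding $(\mu_1-\mu_q)T$ gives (iv). ∎
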